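\documentclass[aps,pra,reprint,nofootinbib]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{On the tightness of group-norm bounds for the statistical complexity of quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Rademacher complexity of a family of quantum circuits controls how well the family generalizes from data. Bu, Koh, Li, Luo, and Zhang bounded it by a measure of magic, the $(p,q)$ group norm of the circuit in the Pauli basis. For $n$ qubits, $m$ samples, a Pauli observable, and $(1,\infty)$ norm at most $\mu$, their bound is $O(\mu\sqrt{n/m})$. Their proof uses neither positivity nor unitarity, and we ask how much these constraints can improve it. We consider a Pauli observable, $n$ input and output qubits, $1\le p\le 2$, and $\mu\ge2$, in two settings. (i) For quantum channels and every $q\ge1$, we determine the worst-case Rademacher complexity up to absolute constants. (ii) For $q=\infty$, we show that unitary circuits have the same complexity whenever $\mu\ge n$ or $m\ge n^3$. Under either condition, the bound $O(\min\{1,\mu\sqrt{n/m}\})$ for the $(1,\infty)$ norm is therefore optimal for unitary circuits with $2\le\mu\le 2^{0.49n}$. The main step is a construction based on Riesz products. For large $n$ and $n\le\mu\le2^{0.49n}$, it gives diagonal unitaries of $(1,\infty)$ norm at most $\mu$ that realize, with certainty, every labeling of a fixed set of $\Omega(\mu^2 n)$ product states.
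\end{abstract}

\maketitle

\section{Introduction}

A learning model that can fit random labels gives no guarantee on unseen data. The Rademacher complexity measures this ability and turns it into a bound on the generalization error \cite{BM}. For classical neural networks, it can be bounded by norms of the weights instead of the number of parameters. Such bounds have been studied together with lower bounds, which show which of their factors belong to the model and which come from the proof \cite{NTS,GRS}.

For quantum circuits, a norm-based theory was introduced by Bu, Koh, Li, Luo, and Zhang \cite{BKLLZ}. They showed that the $(p,q)$ group norm of a circuit in the Pauli basis is a measure of magic, and they used it to bound the Rademacher complexity. The case $(p,q)=(1,\infty)$ is singled out by having no exponential factor in the width. For $n$-qubit circuits of norm at most $\mu$, a Pauli observable, and $m$ samples, the bound is $\mu\sqrt{8n/m}$. The same authors later treated general resources \cite{BKLLZ2} and noisy circuits \cite{BKLLZ3}; the lower bounds in the latter work compare a noisy class with its noiseless version. Other upper bounds depend on the Hilbert space dimension \cite{CHY}, on the number of trainable gates \cite{Caro,Ohno}, or on the norms and sparsity of Pauli transfer matrices \cite{PACBayes}. To our knowledge, no matching lower bound for the group-norm classes has appeared.

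There is good reason to doubt that $\mu\sqrt{n/m}$ is the right answer. The proof in Ref.~\cite{BKLLZ} treats a circuit as an arbitrary matrix, and the usual examples that saturate it map the observable to $\mu$ times a Pauli operator. No quantum channel does this when $\mu>1$. To saturate the bound at constant accuracy, physical circuits would have to store about $\mu^2n$ labels, and the natural examples store fewer. Arbitrary phase gates on $2\log_2\mu$ qubits store about $\mu^2$ labels. Gates that use an address register to select one of $\mu$ parity functions store about $\mu n$. Placing many such gates side by side multiplies their norms. This raises the following question: how far can the group-norm bound be improved by using the fact that the circuit is a channel, or a unitary?

In this paper, we address this question for Pauli observables, circuits with $n$ input and output qubits, $1\le p\le2$, and $\mu\ge2$. First, we determine the worst-case Rademacher complexity of channels for every $q\ge1$, up to absolute constants. Second, we turn to unitary circuits, for which the group norm with $p<2$ is a faithful measure of magic. For $q=\infty$, we show that they have the same complexity as channels whenever $\mu\ge n$ or $m\ge n^3$. This is our main result. It requires an exactly unitary circuit in which the images of all $4^n$ Pauli operators have small norm at once.

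The construction uses classical tools. Riesz products are the standard means of interpolating signs on a Sidon set \cite{Rudin}, and the idea of keeping the interpolant small off the set goes back to Drury \cite{Drury}. We obtain sign sequences with flat spectrum by the partial coloring method \cite{Beck,Spencer}, which Spencer also applied to polynomials of Rudin--Shapiro type. For large norms we use partial spreads, as in Dillon's construction of bent functions \cite{Dillon}. Reading out a unimodular function through one extra qubit is also standard (see, e.g., Ref.~\cite{SVZ}). Our contribution is a criterion under which an interpolant can be completed to a unitary of small group norm, together with interpolation sets of optimal size that meet it.

\section{Main results}

Consider a quantum circuit $\Phi$ from $n$ qubits to $n$ qubits, and fix a non-identity Pauli observable $H$. As in Ref.~\cite{BKLLZ}, a sample is encoded as a state $\ket{\psi}$, and the circuit defines the function
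\begin{equation}
f_\Phi(\psi)=\Tr\left[\Phi(\ket{\psi}\!\bra{\psi})H\right].
\end{equation}
The Rademacher complexity of a set $\mathcal C$ of circuits on the samples $S=(\psi_1,\ldots,\psi_m)$ is
\begin{equation}
R_S(\mathcal F\circ\mathcal C)
=\E_{\vec\epsilon}\,\frac1m\sup_{\Phi\in\mathcal C}
\left|\sum_{i=1}^m\epsilon_if_\Phi(\psi_i)\right|,
\end{equation}
where the $\epsilon_i$ are independent uniform signs. We write $R_m(\mathcal C)$ for its supremum over all choices of $m$ states.

The \textit{representation vector} of an operator $O$ has entries $\alpha^O_{z}=2^{-n}\Tr[P_zO]$, where $P_z$ ranges over the $4^n$ Pauli operators. The \textit{representation matrix} of $\Phi$ has entries $M^\Phi_{zx}=2^{-n}\Tr[P_z\Phi(P_x)]$, so its row $M^\Phi_z$ is the representation vector of $\Phi^\dagger(P_z)$. The $(p,q)$ \textit{group norm} is
\begin{equation}
\norm{M^\Phi}_{p,q}=\Big(4^{-n}\sum_z\norm{M^\Phi_z}_p^q\Big)^{1/q},
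\end{equation}
with a maximum over $z$ when $q=\infty$. Let $\mathcal C^n_{p,q}(\mu)$ be the set of channels with $\norm{M^\Phi}_{p,q}\le\mu$, and let $\mathcal U^n_{p,q}(\mu)$ be its subset of unitary channels.

Let $p^*$ be the H\"older conjugate of $p$. In this setting, Theorem 1(1) of Ref.~\cite{BKLLZ} gives\footnote{As in the proofs in Ref.~\cite{BKLLZ}, an input state is represented here by the vector of its Pauli expectation values. For $p^*\ge2$, the $l_{p^*}$ norm of this vector is at most $2^{n/p^*}$, with equality for stabilizer states.}
\begin{equation}\label{eq:old}
R_m(\mathcal C^n_{p,q}(\mu))\le
\mu\,4^{n\max\{\frac1{p^*},\frac1q\}}\,2^{\frac n{p^*}}
\sqrt{\frac{\min\{p^*,8n\}}{m}}
\end{equation}
for $1\le p\le2$. Our results are expressed in terms of
\begin{equation}\label{eq:Dkappa}
\begin{aligned}
D&=\min\big\{\mu\,4^{n/q}\,2^{n/p^*},\ 2^{n/2}\big\},\\
\kappa&=\min\big\{p^*,\ \log_2(2^{n+1}/D^2)\big\}.
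\end{aligned}
\end{equation}
For $n\ge2$ and $\mu\ge2$, we have $D\ge2$ and $1\le\kappa<n$. Throughout, $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means that $a\lesssim b\lesssim a$.

\subsection{Rademacher complexity of quantum channels}

\subsubsection{Rademacher complexity of arbitrary channels}

\begin{thm}\label{thm:channel}
Let $n\ge2$, $1\le p\le2$, $1\le q\le\infty$, and $\mu\ge2$. For every $m\ge1$, we have
\begin{equation}
R_m(\mathcal C^n_{p,q}(\mu))\asymp\min\Big\{1,\ D\sqrt{\kappa/m}\Big\}.
\end{equation}
The lower bound holds already for unital channels.
\end{thm}

Thus, for a Pauli observable, Eq.~\eqref{eq:old} admits two improvements beyond the trivial bound $1$. The exponent $\max\{1/p^*,1/q\}$ can be lowered to $1/q$. Also, as $D$ approaches $2^{n/2}$, the bound levels off at the dimension bound $\sqrt{2^n/m}$ (cf.\ Ref.~\cite{CHY}). Any further improvement in terms of $n,m,p,q,\mu$ affects only the constant. The upper bound is proved in Appendix \ref{app:general} and the lower bound in Appendix \ref{app:lower}.

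\subsubsection{Rademacher complexity of unitary channels}

The channels used for Theorem \ref{thm:channel} discard almost all of their input, and only two rows of their representation matrices are nonzero. Our main theorem shows that this freedom is not needed.

\begin{thm}\label{thm:unitary}
Let $n\ge2$, $1\le p\le2$, $q=\infty$, and $\mu\ge2$.

(1) If $m\le D^3$ or $m\ge D\kappa^2$, we have
\begin{equation}
R_m(\mathcal U^n_{p,\infty}(\mu))\asymp\min\Big\{1,\ D\sqrt{\kappa/m}\Big\}.
\end{equation}
In particular, this holds if $\mu\ge n$, or $m\ge n^3$, or $p^*\le n/\log_2n$.

(2) If $D^3<m<D\kappa^2$, we have
\begin{equation}
R_m(\mathcal U^n_{p,\infty}(\mu))\gtrsim (D^3/m)^{1/4}.
\end{equation}
\end{thm}

For example, let $p=1$ and $2\le\mu\le2^{0.49n}$. Then $D=\mu$ and $\kappa\ge n/50$. If $\mu\ge n$ or $m\ge n^3$, it follows that
\begin{equation}
R_m(\mathcal U^n_{1,\infty}(\mu))\asymp\min\Big\{1,\ \mu\sqrt{n/m}\Big\}.
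\end{equation}
The amount of magic and the factor $\sqrt n$ therefore do multiply, as they do in Ref.~\cite{BKLLZ}. In the range of part (2), we do not have matching bounds; the gap is at most a factor of order $(\kappa/D)^{1/4}\le n^{1/4}$. Theorem \ref{thm:unitary} is proved in Appendix \ref{app:lower}.

\subsection{Shattering by diagonal unitary circuits}

The lower bounds come from exact interpolation. We say that a set $\mathcal C$ of circuits \textit{$\theta$-shatters} the states $\psi_1,\ldots,\psi_s$ if, for every $\sigma\in\{\pm1\}^s$, some $\Phi\in\mathcal C$ satisfies $f_\Phi(\psi_j)=\theta\sigma_j$ for all $j$. For $\theta=1$, this means that one measurement of $H$ returns the desired label with certainty.

Conjugation by a Clifford unitary permutes the rows and columns of $M^\Phi$ up to signs, and it can map any non-identity Pauli operator to any other. In this subsection we may therefore take $H$ to be the Pauli $Y$ operator on the first qubit.

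\begin{thm}\label{thm:shatter}
There are absolute constants $c>0$, $C\ge1$, and $n_0$ with the following property. Let $n\ge n_0$, $1\le p\le2$, and $0<\theta\le1$. Let $N$ and $K$ be real numbers with $1\le N\le2^n$ and
\begin{equation}\label{eq:Kcond}
1\le K\le\min\Big\{p^*,\ \log_2\frac{2^{n+1}}N,\ N,\ \frac{\sqrt N}\theta\Big\}.
\end{equation}
Then the diagonal unitaries $U$ with
\begin{equation}\label{eq:normbound}
\norm{M^U}_{p,\infty}\le1+C\,\theta\sqrt N\,2^{-n/p^*}
\end{equation}
$\theta$-shatter a set of at least $cKN$ states of the form $\ket+\ket x$, where $x\in\{0,1\}^{n-1}$.
\end{thm}

The point is that $K$ multiplies the number of states but does not appear in Eq.~\eqref{eq:normbound}. The case $p=\theta=1$ has the following consequence.

\begin{cor}\label{cor:exact}
Let $n$ be sufficiently large and $n\le\mu\le2^{n/2}$. The largest number $s$ of states that are $1$-shattered by $\mathcal U^n_{1,\infty}(\mu)$ satisfies
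\begin{equation}
s\asymp\mu^2\log_2(2^{n+1}/\mu^2).
\end{equation}
The lower bound is attained by diagonal unitaries on product stabilizer states.
\end{cor}

Let us describe the idea for $p=1$. We wish to store $K$ tables $\tau_1,\ldots,\tau_K$ of $N$ signs each, whose Fourier transforms $\hat\tau_j$ are of size $\sqrt N$. Adding the tables would make the norm grow with $K$. Instead, we multiply the factors $1\pm\hat\tau_j/B$, where $B\asymp\sqrt N$. The product is nonnegative and has mean one, so its $L_1$ norm does not depend on $K$, while its linear term contains all the tables. The price is a tail of higher-order terms. We then complete the resulting real function to a function of modulus one. This step is nonlinear, but its cost is controlled by three quantities: the $l_4$ norm of the tail, the Fourier norm of the support of the tables, and the overlap of that support with its translates. The last of these is what keeps every row of $M^U$ small. The details are in Appendices \ref{app:diag} and \ref{app:riesz}.

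\begin{remark}
The lower bounds do not rely on a specially arranged sample. By Lemma \ref{lem:shatter}, they hold in expectation when the $m$ samples are drawn independently from the uniform distribution on a suitable set of stabilizer states.
\end{remark}

\begin{remark}
For a circuit with layers $\Phi_1,\ldots,\Phi_l$, Ref.~\cite{BKLLZ} also considers the product $\mu_{1,\infty}$ of the $(1,\infty)$ norms of the layers, and the path norm $\gamma_{1,\infty}$. The latter is the $(1,\infty)$ norm of $|M^{\Phi_l}|\cdots|M^{\Phi_1}|$, with absolute values taken entrywise. We have
\begin{equation}
\norm{M^{\Phi_l\circ\cdots\circ\Phi_1}}_{1,\infty}\le\gamma_{1,\infty}\le\mu_{1,\infty},
\end{equation}
with equality if all layers but one are the identity. Hence, for $(p,q)=(1,\infty)$, Theorems \ref{thm:channel} and \ref{thm:unitary} hold at every depth $l$ for circuits of width $n$ with $\mu_{1,\infty}\le\mu$, and likewise for those with $\gamma_{1,\infty}\le\mu$. We make no claim about the measure based on the arithmetic mean of the layer norms.
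\end{remark}

\section{Conclusion}

We have examined how far the group-norm bound of Ref.~\cite{BKLLZ} can be improved for a Pauli observable, $n$ input and output qubits, $1\le p\le2$, and $\mu\ge2$. For channels with $q\ge1$, we found the optimal bound up to absolute constants. For $q=\infty$, we showed that unitarity gives no further improvement when $\mu\ge n$ or $m\ge n^3$. In these regimes, a better bound on the Rademacher complexity has to use more information about the circuits or the data.

The range $D^3<m<D\kappa^2$ remains open for unitary circuits. Its simplest case asks whether unitaries of $(1,\infty)$ norm $\mu\ll n$ can shatter $\Omega(\mu^2n)$ states with constant margin. Our construction also uses phases that vary continuously. It would be interesting to know whether diagonal unitaries with entries $\pm1$ can attain the same complexity.

\onecolumngrid
\appendix

\section{General bounds on the Rademacher complexity}\label{app:general}

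\subsection{Upper bound for quantum channels}

The upper bound follows the H\"older--Khintchine argument of Refs.~\cite{NTS,BKLLZ}. We apply it to a single row of $M^\Phi$ and interpolate with the $l_2$ bound that positivity provides.

\begin{prop}\label{prop:upper}
Under the assumptions of Theorem \ref{thm:channel}, we have $R_m(\mathcal C^n_{p,q}(\mu))\le\min\{1,\,2D\sqrt{\kappa/m}\}$.
\end{prop}

\begin{proof}
Let $O=\Phi^\dagger(H)$ and $\mu'=\mu4^{n/q}$. Since $\Phi^\dagger$ is positive and unital, $O$ has operator norm at most $1$. This gives the bound $1$, and also $\norm{\vec\alpha^O}_2\le1$. Since $\vec\alpha^O$ is a row of $M^\Phi$, we have $\norm{\vec\alpha^O}_p\le\mu'$.

Put $g_z=m^{-1/2}\sum_i\epsilon_i\bra{\psi_i}P_z\ket{\psi_i}$ and $s_z=(\E g_z^2)^{1/2}$. Then $s_z\le1$ and $\sum_zs_z^2=2^n$. For $2\le t<\infty$, the Khintchine inequality $\E|g_z|^t\le t^{t/2}s_z^t$ gives $\E\norm{\vec g}_t\le\sqrt t\,2^{n/t}$. By H\"older's inequality,
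\begin{equation}\label{eq:holder}
\sqrt m\,R_S=\E\sup_\Phi|\vec\alpha^O\cdot\vec g|\le\sqrt t\,\sup_\Phi 2^{n/t}\norm{\vec\alpha^O}_{t^*}.
\end{equation}
If $D=2^{n/2}$, the choice $t=2$ proves the claim. Otherwise $D=\mu'2^{n/p^*}$. If $p^*\le2\kappa$, the choice $t=p^*$ proves the claim. If $p^*>2\kappa$, then $2^n/D^2\le2^\kappa$, and we take $t=2\kappa$. Write $1/t=(1-\lambda)/p^*+\lambda/2$, where $0\le\lambda\le2/t$. Interpolating between $l_p$ and $l_2$ gives
\[
2^{n/t}\norm{\vec\alpha^O}_{t^*}\le D^{1-\lambda}\,2^{\lambda n/2}=D\,(2^n/D^2)^{\lambda/2}\le\sqrt2\,D,
\]
and Eq.~\eqref{eq:holder} again proves the claim.
\end{proof}

\subsection{Lower bound from shattering}

\begin{lem}\label{lem:shatter}
Suppose that $\mathcal C$ $\theta$-shatters $s$ states, and let $S$ consist of $m$ independent uniform samples from these states. Then
\begin{equation}
R_m(\mathcal C)\ge\E_S\,R_S(\mathcal F\circ\mathcal C)\ge\frac\theta2\min\{1,\sqrt{s/m}\}.
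\end{equation}
\end{lem}

\begin{proof}
Let $W_j$ be the sum of the $\epsilon_i$ over the samples equal to the $j$th state. Choosing $\sigma_j$ to be the sign of $W_j$ gives $\E_SR_S\ge(\theta s/m)\,\E|W_1|$. With $\lambda=m/s$, we have $\E W_1^2=\lambda$ and $\E W_1^4\le\lambda+3\lambda^2$. By H\"older's inequality,
\[
\E|W_1|\ge\frac{(\E W_1^2)^{3/2}}{(\E W_1^4)^{1/2}}\ge\frac{\lambda}{\sqrt{1+3\lambda}}.
\]
Hence $\E_SR_S\ge\theta/\sqrt{1+3m/s}$, which implies the claim.
\end{proof}

\section{Diagonal unitary channels}\label{app:diag}

\subsection{Fourier norms}

For $F:\F_2^s\to\mathbb C$, define
\begin{equation}
\hat F(\xi)=\sum_xF(x)(-1)^{\xi\cdot x},\qquad
\norm F_{A_p}=\big(\E_\xi|\hat F(\xi)|^p\big)^{1/p},\qquad
\norm F_t=\Big(\sum_x|F(x)|^t\Big)^{1/t},
\end{equation}
where $\xi$ is uniform in $\F_2^s$. The norm $\norm F_{A_p}$ is unchanged by translation, by complex conjugation, and by extending $F$ by zero to a larger space. The indicator function of an affine subspace has $A_1$ norm equal to $1$. For $1\le p\le2$, Parseval's identity and H\"older's inequality give
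\begin{equation}\label{eq:interp}
\norm F_{A_p}\le\norm F_{A_2}=\norm F_2,\qquad
\norm F_{A_p}\le\norm F_{A_1}^{1-2/p^*}\norm F_2^{2/p^*}.
\end{equation}
On $n$ qubits, the diagonal operator $\diag(F)$ has coefficients $2^{-n}\hat F(\xi)$ on the Pauli operators of $Z$ type, and zero on all others. Therefore
\begin{equation}\label{eq:pauli}
\norm{\vec\alpha^{\diag(F)}}_p=2^{-n/p^*}\norm F_{A_p}.
\end{equation}
For a set $\Lambda\subseteq\F_2^s$, we write $\omega(\Lambda)=\max_{a\ne0}|\Lambda\cap(\Lambda+a)|$ for its largest overlap with a translate.

\subsection{Completing a real function to a unitary}

\begin{lem}\label{lem:complete}
Let $1\le p\le2$ and $0<\theta\le1$. Let $h:\F_2^{n-1}\to\mathbb R$ take values in $\{\pm1\}$ on a set $\Lambda$, and let $r=h\,(1-\one_\Lambda)$ be its tail. There is a diagonal $n$-qubit unitary $U$ with the following properties.

(1) For $x\in\Lambda$, the expectation of $Y$ on the first qubit of $U\ket+\ket x$ is $\theta h(x)$.

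(2) We have
\begin{equation}\label{eq:complete}
\norm{M^U}_{p,\infty}\le1+6\cdot2^{-n/p^*}\Big[\theta\norm h_{A_p}+\theta^2\Big(\norm{\one_\Lambda}_{A_p}+\omega(\Lambda)^{1/2}+|\Lambda|^{1/4}\norm r_4+\norm r_4^2\Big)\Big].
\end{equation}
\end{lem}

\begin{proof}
Identify $\F_2^{n-1}$ with $\{1\}\times\F_2^{n-1}\subset\F_2^n$, and extend $h$ by zero. This changes none of the quantities in Eq.~\eqref{eq:complete}. Define
\[
b=\max\{-1,\min\{1,\theta h\}\},\qquad u=\sqrt{1-b^2}+ib,\qquad U=\diag(u).
\]
Since $u(0,x)=1$, the first qubit of $U\ket+\ket x$ is in the state $(\ket0+u(1,x)\ket1)/\sqrt2$. The expectation of $Y$ in this state is $b(1,x)$, which proves (1).

For (2), put $v=u-1$ and write
\[
v=i\theta h-\big(1-\sqrt{1-\theta^2}\big)\one_\Lambda+\eta.
\]
The remainder $\eta$ vanishes on $\Lambda$. Off $\Lambda$, it satisfies $|\eta|\le|b-\theta r|+(1-\sqrt{1-b^2})\le2\theta^2r^2$. By Eq.~\eqref{eq:interp},
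\begin{equation}\label{eq:v}
\norm v_{A_p}\le\theta\norm h_{A_p}+\theta^2\norm{\one_\Lambda}_{A_p}+2\theta^2\norm r_4^2.
\end{equation}
We also have the pointwise bound $|v|^2=2-2\sqrt{1-b^2}\le2\theta^2h^2$.

Let $P$ be a Pauli operator, and let $a\in\F_2^n$ be such that $P\ket x$ is proportional to $\ket{x+a}$. Writing $F_a(x)=F(x+a)$, we have
\[
U^\dagger PU=P\diag(u\,\overline{u_a}),\qquad u\,\overline{u_a}=1+v+\overline{v_a}+v\,\overline{v_a}.
\]
Multiplication by $P$ permutes Pauli coefficients up to phases. If $a=0$, the row of $M^U$ indexed by $P$ has norm $1$. If $a\ne0$, Eqs.~\eqref{eq:interp} and \eqref{eq:pauli} bound its $l_p$ norm by
\begin{equation}\label{eq:row}
1+2^{-n/p^*}\big(2\norm v_{A_p}+2\theta^2\norm{h\,h_a}_2\big).
\end{equation}
Finally, $|h|=\one_\Lambda+|r|$, so the triangle and Cauchy--Schwarz inequalities give
\[
\norm{h\,h_a}_2\le\omega(\Lambda)^{1/2}+2|\Lambda|^{1/4}\norm r_4+\norm r_4^2.
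\]
Substituting this and Eq.~\eqref{eq:v} into Eq.~\eqref{eq:row} proves (2).
\end{proof}

Given $p$ and $K,N\ge1$, we call a pair $(\Lambda,h)$ as in Lemma \ref{lem:complete} \textit{admissible} if, with absolute implied constants,
\begin{gather}
|\Lambda|\le KN,\qquad\omega(\Lambda)\lesssim N,\qquad\norm{\one_\Lambda}_{A_1}\lesssim K+\sqrt N,\label{eq:admset}\\
\norm h_{A_p}\lesssim\sqrt N,\qquad\norm r_4^4\lesssim K^3/N+N/K.\label{eq:admfun}
\end{gather}

\begin{cor}\label{cor:adm}
If $(\Lambda,h)$ is admissible and $K\le\min\{p^*,N,\sqrt N/\theta\}$, then the unitary of Lemma \ref{lem:complete} satisfies Eq.~\eqref{eq:normbound} with an absolute constant $C$.
\end{cor}

\begin{proof}
We have $\theta\norm{\one_\Lambda}_{A_1}\lesssim\sqrt N$ and $\theta\norm{\one_\Lambda}_2\le\sqrt{KN}$. Since $K^{1/p^*}\le2$, Eq.~\eqref{eq:interp} gives $\theta\norm{\one_\Lambda}_{A_p}\lesssim\sqrt N$. Moreover,
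\[
\theta^4|\Lambda|\norm r_4^4\lesssim(\theta K)^4+N^2\lesssim N^2,\qquad
\theta^2\norm r_4^4\lesssim\frac{K(\theta K)^2}N+N\lesssim N.
\]
Thus each of the five terms in the square brackets of Eq.~\eqref{eq:complete} is $\lesssim\theta\sqrt N$.
\end{proof}

\section{Interpolation by Riesz products}\label{app:riesz}

\subsection{Flat sign sequences and random linear maps}

We use three known results.

\begin{lem}[Sauer--Shelah lemma \cite{Sauer,Shelah}]\label{lem:sauer}
If $\mathcal A\subseteq\{\pm1\}^s$ has more than $\sum_{0\le i\le t}\binom si$ elements, then there is a set of more than $t$ coordinates on which $\mathcal A$ realizes every sign pattern. In particular, if $|\mathcal A|>2^{s-1}$, there is such a set with at least $s/2$ coordinates.
\end{lem}

\begin{lem}[Spencer's theorem \cite{Spencer}]\label{lem:spencer}
If a matrix $A$ has $N$ rows, at most $N$ columns, and entries in $[-1,1]$, then there is a vector $\tau$ of signs with $\norm{A\tau}_\infty\lesssim\sqrt N$.
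\end{lem}

\begin{lem}[Bonami's inequality \cite{Bonami}]\label{lem:bonami}
Let $\sigma$ be a vector of independent uniform signs, and let $\sigma_T=\prod_{j\in T}\sigma_j$. For real coefficients $a_T$, we have $\E\big(\sum_Ta_T\sigma_T\big)^4\le\big(\sum_T3^{|T|}a_T^2\big)^2$.
\end{lem}

The next lemma says that a constant fraction of a sign sequence can be prescribed while its spectrum stays flat.

\begin{lem}\label{lem:flat}
There is an absolute constant $C_0\ge1$ with the following property. For every $N=2^k$, there is a set $J\subseteq\F_2^k$ with $|J|\ge N/8$ such that every $\sigma:J\to\{\pm1\}$ extends to some $\tau:\F_2^k\to\{\pm1\}$ with $\norm{\hat\tau}_\infty\le C_0\sqrt N$.
\end{lem}

\begin{proof}
To each $\tau:\F_2^k\to\{\pm1\}$, assign the integer vector $(b_\xi)$ obtained by rounding $\hat\tau(\xi)/(8\sqrt N)$ toward zero. By Parseval's identity, $\sum_\xi|b_\xi|\le\sum_\xi b_\xi^2\le N/64$. The number of such integer vectors is at most
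\[
16^{N/64}\Big(\sum_{j\in\mathbb Z}16^{-|j|}\Big)^N=2^{N/16}(17/15)^N\le2^{N/4}.
\]
Hence some family $\mathcal A$ of at least $2^{3N/4}$ sign sequences shares the same vector. Since $\sum_{i\le N/8}\binom Ni\le2^{0.55N}$, Lemma \ref{lem:sauer} gives a set $J$ with $|J|>N/8$ on which $\mathcal A$ realizes every pattern.

Given $\sigma$, choose $\tau',\tau''\in\mathcal A$ that restrict to $\sigma$ and $-\sigma$ on $J$. The function $(\tau'-\tau'')/2$ takes values in $\{0,\pm1\}$ and equals $\sigma$ on $J$. Its Fourier transform is bounded by $8\sqrt N$. We replace its zeros by signs, using Lemma \ref{lem:spencer} for the corresponding columns of the matrix $((-1)^{\xi\cdot x})_{\xi,x}$.
\end{proof}

\begin{lem}\label{lem:push}
Let $F:\F_2^s\to\mathbb R$, and let $L:\F_2^s\to\F_2^d$ be a uniformly random linear map. Define $L_*F(y)=\sum_{x:Lx=y}F(x)$. Then
\begin{equation}
\E_L\norm{L_*F}_4^4\le\norm F_4^4+7\cdot2^{-d}\,\lVert\hat F\rVert_\infty^4.
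\end{equation}
\end{lem}

\begin{proof}
The Fourier transform of $L_*F$ at $\xi$ is $\hat F(L^T\xi)$. By Fourier inversion,
\[
\norm{L_*F}_4^4=\E_{\xi_1,\xi_2,\xi_3}\,\hat F(L^T\xi_1)\,\hat F(L^T\xi_2)\,\hat F(L^T\xi_3)\,\hat F\big(L^T(\xi_1+\xi_2+\xi_3)\big).
\]
If $\xi_1,\xi_2,\xi_3$ are linearly independent, their images under $L^T$ are independent and uniform. The expectation of the product over $L$ is then $\norm F_4^4$, by the same identity applied to $F$. The remaining triples have probability at most $7\cdot2^{-d}$, and for them the product is at most $\lVert\hat F\rVert_\infty^4$.
\end{proof}

\subsection{Riesz products over blocks}\label{sec:blocks}

Let $N=2^k$, let $K\le p^*$ be a positive integer, and let $d=n-1-K\ge1$. Take $J$ and $C_0$ from Lemma \ref{lem:flat}, and put $B=2C_0\sqrt N$. A \textit{labeling} is a tuple $\sigma=(\sigma_1,\ldots,\sigma_K)$ of functions $J\to\{\pm1\}$. For each labeling, fix extensions $\tau_1,\ldots,\tau_K$ as in Lemma \ref{lem:flat}, so that $|\hat\tau_j|\le B/2$.

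Let $L_1,\ldots,L_K:\F_2^k\to\F_2^d$ be linear maps. We identify $w\in\F_2^K$ with a subset of $\{1,\ldots,K\}$ and denote the unit vectors by $e_j$. For nonempty $w$, define on $(\F_2^k)^{|w|}$ the function and the linear map
\[
F_w\big((x_j)_{j\in w}\big)=B^{1-|w|}\prod_{j\in w}\tau_j(x_j),\qquad
L_w\big((x_j)_{j\in w}\big)=\sum_{j\in w}L_jx_j.
\]
On $\F_2^{n-1}=\F_2^K\times\F_2^d$, we then set
\begin{equation}\label{eq:h}
h(w,y)=\begin{cases}(L_w)_*F_w(y),&|w|\text{ odd},\\0,&|w|\text{ even},\end{cases}
\qquad
\Lambda=\bigcup_{j=1}^K\{e_j\}\times L_j\F_2^k.
\end{equation}
If every $L_j$ is injective, then $|\Lambda|=KN$ and $h(e_j,L_jx)=\tau_j(x)$. In that case, the tail $r$ is the part of $h$ with $|w|\ge3$.

\begin{lem}\label{lem:riesz}
For every labeling and every choice of $L_1,\ldots,L_K$, we have $\norm h_{A_p}\le2B$.
\end{lem}

\begin{proof}
Put $t_j(\xi)=\hat\tau_j(L_j^T\xi)/B\in[-\frac12,\frac12]$. Then
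\[
\hat h(\zeta,\xi)=B\sum_{|w|\text{ odd}}\ \prod_{j\in w}(-1)^{\zeta_j}t_j(\xi)
=\frac B2\Big[\prod_{j=1}^K\big(1+(-1)^{\zeta_j}t_j(\xi)\big)-\prod_{j=1}^K\big(1-(-1)^{\zeta_j}t_j(\xi)\big)\Big].
\]
For fixed $\xi$, each of the last two products lies in $[0,2^K]$ and has mean $1$ over $\zeta\in\F_2^K$. Its $p$th moment is therefore at most $2^{K(p-1)}$. It follows that $\norm h_{A_p}\le B\,2^{K/p^*}\le2B$.
\end{proof}

\begin{prop}\label{prop:small}
Let $n$ be sufficiently large, let $N=2^k$ with $k\le3n/4+1$, and let $K$ be an integer with $1\le K\le\min\{p^*,N,n/16\}$. There are sets $\Lambda'\subseteq\Lambda\subseteq\F_2^{n-1}$ with $|\Lambda'|\gtrsim KN$ such that every sign pattern on $\Lambda'$ extends to a function $h$ for which $(\Lambda,h)$ is admissible.
\end{prop}

\begin{proof}
Choose the labeling and the maps $L_j$ independently and uniformly at random, and use Eq.~\eqref{eq:h}. For $n\ge32$, we have $d-k\ge3n/16-2\ge2K$, and so $KN2^{-d}\le n2^{-3n/16}$.

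First, we check Eq.~\eqref{eq:admset}. Let $\mathcal G$ be the event that every $L_j$ is injective and that no nonzero vector lies in eight of the images $L_j\F_2^k$. A fixed nonzero vector lies in a given image with probability at most $N2^{-d}$. By the union bound,
\[
\Pr[\mathcal G\text{ fails}]\le KN2^{-d}+2^d(KN2^{-d})^8\le n2^{-3n/16}+n^82^{-n/2}\le\tfrac15
\]
for large $n$. Suppose that $\mathcal G$ holds. A nonzero shift $(0,a)$ preserves at most seven of the blocks $\{e_j\}\times L_j\F_2^k$ and moves the others outside $\Lambda$. For a shift $(w,a)$ with $w\ne0$, the overlap is empty unless $w=e_i+e_j$, and then it lies in blocks $i$ and $j$. Hence $\omega(\Lambda)\le7N$. Since $\Lambda$ is a disjoint union of $K$ affine subspaces, we also have $\norm{\one_\Lambda}_{A_1}\le K$.

Next, we check Eq.~\eqref{eq:admfun}. Its first part is Lemma \ref{lem:riesz}. Each $L_w$ is a uniformly random linear map, and we have $\norm{F_w}_4^4=B^4(N/B^4)^{|w|}$ and $\lVert\hat F_w\rVert_\infty\le B$. Lemma \ref{lem:push} gives
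\[
\E\sum_{|w|\ge3}\sum_yh(w,y)^4\le B^4\sum_{s\ge3}\Big(\frac{KN}{B^4}\Big)^s+7B^4\,2^{K-d}\lesssim\frac{K^3}N+\frac NK.
\]
Here we used $KN/B^4\le1/16$ and $2^{K-d}\le2^{-K}/N$. By Markov's inequality, the sum on the left exceeds five times this bound with probability at most $1/5$.

Both checks therefore succeed together with probability at least $3/5$. We can thus fix maps $L_j$ that satisfy $\mathcal G$ and for which more than half of the labelings give an admissible pair. A labeling is the list of values of $h$ at the $K|J|$ points $(e_j,L_jx)$ with $x\in J$. By Lemma \ref{lem:sauer}, the good labelings realize every pattern on a set $\Lambda'$ of at least $K|J|/2\ge KN/16$ of these points.
\end{proof}

\subsection{Riesz products over a partial spread}

When $N$ is close to $2^n$, subspaces of size $N$ have large intersections. We then use many smaller subspaces, with one Riesz factor for each point.

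\begin{prop}\label{prop:large}
The conclusion of Proposition \ref{prop:small} also holds, for sufficiently large $n$, if $N$ and $K$ are real numbers with $2^{3n/4}\le N\le2^n$ and $1\le K\le\min\{p^*,\log_2(2^{n+1}/N)\}$.
\end{prop}

\begin{proof}
Let $Q=2^{\lfloor(n-1)/2\rfloor}$, and regard the plane $\F_Q^2$ as a subspace of $\F_2^{n-1}$. Since $Q^2\ge2^{n-2}$, we have $N/Q^2\le8\cdot2^{-K}$. Put $\ell=\lfloor KN/(16Q)\rfloor$. For $n\ge16$,
\[
\frac{\sqrt Q}{32}\le\frac{KN}{32Q}\le\ell\le Q,\qquad\ell^2\le K^22^{-K}N.
\]
Let $\Lambda$ be the union of $\ell$ distinct lines through the origin of $\F_Q^2$, with the origin removed. Then $|\Lambda|=\ell(Q-1)$ lies between $KN/64$ and $KN/16$, and $\norm{\one_\Lambda}_{A_1}\le2\ell\lesssim\sqrt N$. For $a\ne0$, consider the solutions of $x+x'=a$ in $\Lambda$. Each ordered pair of distinct lines contributes at most one solution. If $x$ and $x'$ lie on the same line, it is the line through $a$. Hence
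\begin{equation}\label{eq:overlap}
\omega(\Lambda)\le\ell^2+Q\lesssim K^22^{-K}N,
\end{equation}
and Eq.~\eqref{eq:admset} holds.

Let $\sigma:\Lambda\to\{\pm1\}$ be uniformly random, and define
\[
h_0(x)=\sum_{\emptyset\ne T\subseteq\Lambda:\ \sum_{y\in T}y=x}N^{(1-|T|)/2}\sigma_T.
\]
Its Fourier transform is
\[
\hat h_0(\xi)=\sqrt N\,\big(\Pi(\xi)-1\big),\qquad
\Pi(\xi)=\prod_{y\in\Lambda}\Big(1+\frac{\sigma_y(-1)^{\xi\cdot y}}{\sqrt N}\Big).
\]
For each $\xi$, the variable $\Pi(\xi)$ is nonnegative, has mean $1$, and has second moment $(1+1/N)^{|\Lambda|}\le e^{K/16}$. H\"older's inequality gives $(\E_\sigma\Pi(\xi)^p)^{1/p}\le e^{K/(16p^*)}\le2$. By Jensen's inequality,
\begin{equation}\label{eq:h0}
\E_\sigma\norm{h_0}_{A_p}\le3\sqrt N.
\end{equation}

Let $r_0$ be the part of $h_0$ with $|T|\ge2$. By Lemma \ref{lem:bonami},
\[
\E_\sigma\,r_0(x)^4\le V(x)^2,\qquad
V(x)=\sum_{|T|\ge2:\ \sum_{y\in T}y=x}3^{|T|}N^{1-|T|}.
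\]
At most $|\Lambda|^{s-2}\omega(\Lambda)$ ordered $s$-tuples of distinct elements of $\Lambda$ have sum $x$. Indeed, once the first $s-2$ elements are chosen, the last two have a prescribed sum, which must be nonzero. Using $|\Lambda|/N\le K/16$, we get
\[
V(x)\le\sum_{s\ge2}\frac{3^sN^{1-s}|\Lambda|^{s-2}\omega(\Lambda)}{s!}\le\frac{9\,\omega(\Lambda)}Ne^{3K/16},
\qquad
\sum_xV(x)\le\sum_{s\ge2}\frac{3^sN^{1-s}|\Lambda|^s}{s!}\le Ne^{3K/16}.
\]
Since $e^{3/8}<2$, Eq.~\eqref{eq:overlap} now gives
\begin{equation}\label{eq:r0}
\E_\sigma\norm{r_0}_4^4\le9\,\omega(\Lambda)\,e^{3K/8}\lesssim K^2(e^{3/8}/2)^KN\lesssim N/K.
\end{equation}

By Eqs.~\eqref{eq:h0} and \eqref{eq:r0} and Markov's inequality, more than half of all $\sigma$ satisfy both $\norm{h_0}_{A_p}\lesssim\sqrt N$ and $\norm{r_0}_4^4\lesssim N/K$. For such a $\sigma$, put $h=h_0-r_0\one_\Lambda$. Then $h=\sigma$ on $\Lambda$, and its tail satisfies $\norm r_4\le\norm{r_0}_4$. The correction is small, since
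\[
\norm{r_0\one_\Lambda}_{A_p}\le\norm{r_0\one_\Lambda}_2\le|\Lambda|^{1/4}\norm{r_0}_4\lesssim\sqrt N.
\]
Thus $(\Lambda,h)$ is admissible. Lemma \ref{lem:sauer} provides the set $\Lambda'$, with $|\Lambda'|\ge|\Lambda|/2$.
\end{proof}

\section{Lower bounds for quantum circuits}\label{app:lower}

\subsection{Shattering by diagonal unitaries}

\begin{proof}[Proof of Theorem \ref{thm:shatter}]
If $N\ge2^{3n/4}$, Proposition \ref{prop:large} applies. Otherwise, round $N$ up to a power of two, and replace $K$ by $\lfloor\min\{K,n/16\}\rfloor$. Since $K\le n+1$, both parameters change by at most a constant factor. The inequality $K\le\min\{p^*,N,\sqrt N/\theta\}$ is preserved, and Proposition \ref{prop:small} applies.

In either case, we obtain a set $\Lambda'$ of size $\gtrsim KN$ on which every sign pattern comes from an admissible pair. By Lemma \ref{lem:complete}(1), the corresponding unitaries $\theta$-shatter the states $\ket+\ket x$ with $x\in\Lambda'$. By Corollary \ref{cor:adm}, they satisfy Eq.~\eqref{eq:normbound}.
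\end{proof}

From now on, $C$ denotes the constant of Theorem \ref{thm:shatter}.

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Here $D=\mu$ and $\kappa=\log_2(2^{n+1}/\mu^2)\le n\le\mu$. A set of $s$ states that is $1$-shattered has Rademacher complexity $1$, so Proposition \ref{prop:upper} gives $s\le4\mu^2\kappa$. For the lower bound, apply Theorem \ref{thm:shatter} with $p=\theta=1$, $N=(\mu/(2C))^2$, and $K=\max\{1,\kappa/(2C)\}$. For $n\ge2C$, we have $1\le K\le\sqrt N\le N$ and $K\le\kappa$, so Eq.~\eqref{eq:Kcond} holds. The unitaries have norm at most $1+\mu/2\le\mu$.
\end{proof}

\subsection{Rademacher complexity of unitary channels}

The upper bounds in Theorems \ref{thm:channel} and \ref{thm:unitary} are given by Proposition \ref{prop:upper}. For both lower bounds, we may assume that $n$ exceeds any fixed constant. Indeed, $D\sqrt\kappa$ is bounded when $n$ is bounded, and so is $m$ in the range of Theorem \ref{thm:unitary}(2). It then suffices to use the identity circuit on $m$ copies of a stabilizer eigenstate of $H$, which gives $R_S=\E|\sum_i\epsilon_i|/m\gtrsim1/\sqrt m$.

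\begin{proof}[Proof of Theorem \ref{thm:unitary}]
We apply Theorem \ref{thm:shatter} with parameters such that $\theta\sqrt N=D/(2C)$. The unitaries then have norm at most $1+D2^{-n/p^*}/2\le1+\mu/2\le\mu$.

Suppose first that $D\ge\kappa$, so that the range in part (2) is empty. The choice
\begin{equation}\label{eq:choice}
N=D^2,\qquad K=\kappa,\qquad\theta=1/(2C)
\end{equation}
satisfies Eq.~\eqref{eq:Kcond}. Lemma \ref{lem:shatter} gives $R_m\gtrsim\min\{1,D\sqrt{\kappa/m}\}$.

Suppose next that $D<\kappa$. For any $\kappa'\in[D,\kappa]$, take
\[
N=D\kappa',\qquad K=\kappa'/2,\qquad\theta=\frac1{2C}\sqrt{D/\kappa'}.
\]
Then $1\le K\le\min\{p^*,N\}$ and $\sqrt N/\theta=2C\kappa'\ge K$. Since $N\le n^2$, we also have $K\le n/2\le\log_2(2^{n+1}/N)$ for large $n$. Thus Eq.~\eqref{eq:Kcond} holds, and Lemma \ref{lem:shatter} gives
\[
R_m\gtrsim\min\Big\{\sqrt{D/\kappa'},\ D\sqrt{\kappa'/m}\Big\}.
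\]
For $m\le D^3$, take $\kappa'=D$, and the right side equals $1$. For $m\ge D\kappa^2$, take $\kappa'=\kappa$, and it equals $D\sqrt{\kappa/m}$. For $D^3<m<D\kappa^2$, take $\kappa'=\sqrt{m/D}$, and it equals $(D^3/m)^{1/4}$.

It remains to check the three sufficient conditions in part (1). If $D^3<m<D\kappa^2$, then $D<\kappa<n$, and so $m<n^3$. Moreover, $D\ne2^{n/2}$, since otherwise $\kappa=1$. Hence $\mu2^{n/p^*}=D<n$, which forces $\mu<n$ and $p^*>n/\log_2n$.
\end{proof}

\subsection{Rademacher complexity of arbitrary channels}

\begin{proof}[Proof of Theorem \ref{thm:channel}]
Let $\mu'=\mu4^{n/q}\ge2$, so that $D2^{-n/p^*}\le\mu'$. For a traceless Hermitian operator $O$ of operator norm at most $1$, define
\[
\Phi_O(\rho)=\sum_\pm\Tr\Big[\frac{\mathbb I\pm O}2\rho\Big]\frac{\mathbb I\pm H}{2^n}
=2^{-n}\big(\Tr[\rho]\,\mathbb I+\Tr[O\rho]\,H\big).
\]
This is a unital measure-and-prepare channel, and $f_{\Phi_O}(\psi)=\bra\psi O\ket\psi$. Its adjoint fixes $\mathbb I$, maps $H$ to $O$, and annihilates every other Pauli operator. Therefore
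\[
\norm{M^{\Phi_O}}_{p,q}\le4^{-n/q}\big(1+\norm{\vec\alpha^O}_p\big)\le\mu
\qquad\text{whenever}\qquad\norm{\vec\alpha^O}_p\le\mu'/2.
\]
By Lemma \ref{lem:shatter}, it suffices to $\theta$-shatter $\gtrsim\kappa D^2$ states with such channels, for some $\theta\gtrsim1$.

If $D\ge\kappa$, take the unitaries $U$ given by Theorem \ref{thm:shatter} with the parameters in Eq.~\eqref{eq:choice}. They satisfy $\norm{M^U}_{p,\infty}\le1+\mu'/2\le\mu'$, so the operators $O=U^\dagger HU/2$ have the required properties.

If $D<\kappa$, we use the function $h$ of Eq.~\eqref{eq:h} directly. Let $N$ be the power of two in $[D^2,2D^2)$, and let $K=\lceil\kappa/16\rceil\le p^*$. Then $N\le2n^2$, and $d\ge n/2$ for large $n$. Put $s=\lceil\log_2B\rceil=O(\log n)$. The number of nonzero tuples $(x_1,\ldots,x_K)\in(\F_2^k)^K$ with at most $s$ nonzero entries is at most $(KN+1)^s=2^{O(\log^2n)}$, which is less than $2^d$. For random maps $L_j$, each such tuple satisfies $\sum_jL_jx_j=0$ with probability $2^{-d}$. We can therefore fix the $L_j$ so that $L_w$ is injective whenever $|w|\le s$.

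For these maps, $|h|\le1$ for every labeling. Indeed, if $1\le|w|\le s$, injectivity gives $|h(w,y)|\le B^{1-|w|}\le1$. If $|w|>s$, Fourier inversion gives $|h(w,y)|\le\lVert\hat F_w\rVert_\infty\le B2^{-|w|}\le1$.

Now let $\theta=D/(8B)$, so that $1\lesssim\theta\le1$, and let $O=\theta\,Z\otimes\diag(h)$. This operator is traceless and has operator norm at most $1$. By Eq.~\eqref{eq:pauli} and Lemma \ref{lem:riesz},
\[
\norm{\vec\alpha^O}_p=\theta\,2^{-(n-1)/p^*}\norm h_{A_p}\le4\theta B\,2^{-n/p^*}\le\mu'/2.
\]
For $x\in J$, the expectation of $O$ in the state $\ket0\ket{e_j,L_jx}$ is $\theta\sigma_j(x)$. These $K|J|\ge\kappa D^2/128$ states are thus $\theta$-shattered, which completes the proof.
\end{proof}

\end{document}
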